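# Stochastic Model Predictive Control of Incrementally Stabilizable Systems using Dimension-Free Tubes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider nonlinear systems with a globally contracting tube controller, and an MPC that stays feasible from one checkpoint to the next only with probability $p_0$, the checkpoints being at least one half-life of the tube apart. For Gaussian disturbances and under mild regularity conditions, we show that an optimization over the initial state makes this MPC feasible with certainty. It also enforces chance constraints of any level $p$ at all times, if the constraints are tightened by a tube whose radius depends only on $p_0$ and $p$. The smallest radius that works for all such systems is $(\Phi^{-1}(p)-\Phi^{-1}(p_0))_+$, up to an additive term that is bounded for $p_0,p\ge 1/2$ and vanishes as both tend to one. For other i.i.d. disturbances with a density, such radii exist for all $p_0$ and $p$ if and only if the distribution satisfies a Poincaré inequality.

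## 1. INTRODUCTION

The guarantees of model predictive control (MPC) last only as long as its optimization problem is feasible. For bounded disturbances, Mayne et al. (2005) secure feasibility by letting the optimizer place the initial state of the prediction anywhere in a tube around the measurement. For unbounded disturbances, an MPC started at or near the measurement typically remains feasible only with some probability.

Stochastic MPC therefore uses other initializations. Farina et al. (2013) and Hewing and Zeilinger (2018) fall back on the previous prediction when necessary, and Hewing et al. (2020) always use it. Schlüter and Allgöwer (2022) and Köhler and Zeilinger (2022a) optimize over the line between prediction and measurement. They prove closed-loop chance constraint satisfaction for linear systems with unimodal disturbances. The former paper dismisses both a tube and the whole space as sets for the initial state, and leaves larger sets and nonlinear systems open.

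These closed-loop guarantees use a probabilistic reachable set (PRS) for the entire accumulated disturbance, as if the measurement were never used. For Gaussian noise in $n$ dimensions, an ellipsoidal PRS has a radius of order $\sqrt n$. Linear systems permit other shapes, but the tubes derived from contraction for nonlinear systems retain this factor (Köhler and Zeilinger, 2024; Liu et al., 2024). Yet an MPC that usually stays feasible already absorbs most disturbances by itself. This raises the question of how large a tube is needed only to repair its failures.

Closest to our scheme, Köhler and Zeilinger (2022b) penalize the initial state with an incremental Lyapunov function, obtaining input-to-state stability and bounds on the cumulative violation. The simplest case of our problem (8) has their form. Fiacchini et al. (2025) keep the measured state of a linear system and relax ellipsoidal constraints instead. Our tools come from the concentration of measure. Its use for steering a finite random sequence into a given set, one coordinate at a time, appears in Etesami et al. (2020) and Beigi et al. (2025). A controller additionally has to run forever and recover from each violation.

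Our main contribution is to answer the above question for systems with a globally contracting tube controller and any MPC that is recursively feasible in probability (Assumptions 1 and 2). For Gaussian disturbances, a memoryless initial state optimization yields feasibility with certainty and closed-loop chance constraints at all times. The radius is independent of all dimensions, and no convexity is needed. The radius is optimal in the worst case among all causal controllers, up to an additive term that vanishes as both probability levels tend to one (Thm. 11). Among i.i.d. disturbances with a density, the Poincaré inequality is necessary and sufficient for a guarantee of this kind (Thm. 12). The tube comes on top of any back-off the MPC itself needs. For contracting plants with additive Gaussian noise, we give a design with constraints in expectation whose total back-off is dimension-free.

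Sec. 2 states the problem and Sec. 3 the scheme. Sec. 4 contains the guarantees and lower bounds. Sec. 5 treats the design, and Sec. 6 evaluates the bounds in examples.

*Notation:* The standard normal density and distribution function are $\phi$ and $\Phi$. The norm $\|\cdot\|$ is Euclidean, and $a_+=\max\{a,0\}$. We abbreviate lower and upper semicontinuous by l.s.c. and u.s.c.

## 2. PROBLEM SETUP

Consider the system
$$x(k+1)=f(x(k),u(k),w(k)) \tag{1}$$
with continuous $f$, measured state $x(k)\in\mathbb R^{n_x}$, input $u(k)\in\mathbb R^{n_u}$, and i.i.d. disturbances $w(k)\in\mathbb R^{n_w}$. Except in Sec. 4.4, $w(k)\sim\mathcal N(0,I)$. For Borel sets $\mathcal C_k$ and $p=1-\varepsilon\in(0,1)$, we require
$$\mathbb P\big((x(k),u(k))\in\mathcal C_k\big)\ge p\qquad\forall k\ge0. \tag{2}$$

### 2.1 Tube controller

**Assumption 1.** There are $\rho\in(0,1)$, a Borel feedback $\pi$, and a continuous function $W\ge0$, with $W(x,x)=0$ and $W(x,z)\to\infty$ as $\|z\|\to\infty$, such that for all $x,z,v,w,y$
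$$W\big(f(x,\pi(x,z,v),w),\,f(z,v,y)\big)\le\rho W(x,z)+\|w-y\|^2. \tag{3}$$

This is incremental stabilizability, with $W$ scaled to the disturbance. It remains true when $\rho$ is increased. We call $\{x\mid W(x,z)\le t^2\}$ the tube of radius $t$ around $z$.

### 2.2 Base controller

We are given a *base controller*, that is, Borel maps $\kappa_k$ defined on closed sets $\mathcal F_k$. Typically, $\kappa_k$ is an MPC law and $\mathcal F_k$ is its feasible set or a subset thereof. The base loop is
$$z^+=F_k(z,w):=f(z,\kappa_k(z),w),\qquad z\in\mathcal F_k,$$
and it is undefined once it leaves these sets.

Fix an integer $T\ge1$, whose multiples are the checkpoints. For $lT<k\le(l+1)T$, let $h_k(z)$ be the probability that the base loop, started from $z$ at time $k$, lies in $\mathcal F_j$ for all $k\le j\le(l+1)T$.

**Assumption 2.** We have $x(0)\in\mathcal F_0$ and $\rho^T\le1/2$, the functions $h_k$ are u.s.c., and for some $p_0\in(0,1)$
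$$\mathbb E\big[h_{lT+1}(F_{lT}(z,w))\big]\ge p_0\qquad\forall z\in\mathcal F_{lT},\ l\ge0. \tag{4}$$

Thus, the base controller reaches the next checkpoint with probability at least $p_0$. The sets $\mathcal F_{lT}$ may be small, like a terminal set, and the other sets may contain states from which failure is certain. By Fatou's lemma, $h_k$ is u.s.c. whenever the maps $\kappa_k$ are continuous. Lemma 4(a) below gives an alternative condition that needs no such regularity.

## 3. STOCHASTIC MPC

At each time, we select a nominal initial state $z(k)\in\mathcal F_k$, evaluate the base controller there, and apply
$$u(k)=\pi\big(x(k),z(k),\kappa_k(z(k))\big). \tag{5}$$

### 3.1 Constraint tightening

We say that the base controller is *tightened by $t$* if
$$z\in\mathcal F_k,\quad W(x,z)\le t^2\quad\Longrightarrow\quad\big(x,\pi(x,z,\kappa_k(z))\big)\in\mathcal C_k. \tag{6}$$
Then (2) follows from $\mathbb P(W(x(k),z(k))>t^2)\le\varepsilon$. In a design, one fixes $p_0$, computes $t$ from Cor. 9, and constructs a base controller satisfying (4) and (6).

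### 3.2 Initialization

The nearest feasible state can be a poor choice, since the base controller may be about to fail there. We therefore penalize initial states as follows.

**Definition 3.** A *feasibility penalty of level* $\Gamma>0$ is a sequence of l.s.c. functions $V_k:\mathbb R^{n_x}\to[0,\infty]$, infinite outside $\mathcal F_k$ and with $V_0\not\equiv\infty$, such that whenever $V_k(z)<\infty$,
$$-\ln\mathbb E\big[e^{-V_{k+1}(F_k(z,w))}\big]\le\rho V_k(z)+(1-\rho)\Gamma. \tag{7}$$

Unlike a bound on $\mathbb E[V_{k+1}]$, condition (7) allows infeasibility with positive probability.

**Lemma 4.** The following holds for any disturbance distribution.

(a) Let $\mathcal F_0\ne\emptyset$ and $\mathbb P(F_k(z,w)\in\mathcal F_{k+1})\ge p_1\in(0,1)$ for all $k$ and $z\in\mathcal F_k$. Then $V_k=0$ on $\mathcal F_k$ defines a feasibility penalty of level $\Gamma=\ln(1/p_1)/(1-\rho)$.

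(b) Under Assumption 2, and with $\rho$ increased to $2^{-1/T}$, there is a feasibility penalty of level $\Gamma=4\ln(1/p_0)$ with $V_{lT}=\Gamma/2$ on $\mathcal F_{lT}$.

*Proof.* Part (a) is immediate. For (b), let $V_0=\Gamma/2$ on $\mathcal F_0$, and for $k=lT+i$ with $1\le i\le T$, let
$$V_k=2\rho^i\ln(1/h_k)+(1-\rho^i)\Gamma .$$
For $i=T$, the function $h_k$ is the indicator of $\mathcal F_k$, so $V_k=\Gamma/2$ there. All exponents $2\rho^i$ are at least one. For $i<T$ we have $\mathbb E[h_{k+1}(F_k(z,w))]=h_k(z)$, so Jensen's inequality bounds the left side of (7) by
$$2\rho^{i+1}\ln(1/h_k(z))+(1-\rho^{i+1})\Gamma=\rho V_k(z)+(1-\rho)\Gamma .$$
At a checkpoint, Jensen's inequality and (4) give the bound $2\rho\ln(1/p_0)+(1-\rho)\Gamma=\rho\Gamma/2+(1-\rho)\Gamma$. □

### 3.3 Stochastic MPC formulation

Let $G(q):=-\ln\Phi(q)$, which is a decreasing bijection from $[-\infty,\infty)$ to $(0,\infty]$. Given a feasibility penalty, choose parameters $r\ge0$ and $\beta>0$, and set $s=\beta/(1+\beta)$. The initial state $z(k)$ is obtained by solving, at $x=x(k)$,
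$$\begin{aligned}U_k(x):=\min_{z,a,b}\quad&\tfrac s2\,b^2+\beta L_k(z,a)\\ \text{s.t.}\quad&W(x,z)\le(a+b)^2,\quad 0\le a\le r,\quad b\ge0.\end{aligned} \tag{8}$$
For $r=0$ we use $L_k(z,0)=V_k(z)$, so that (8) amounts to
$$\min_z\ \tfrac12W(x,z)+(1+\beta)V_k(z). \tag{9}$$
For $r>0$ we use
$$L_k(z,a)=G\Big(Q_k(z)+\sqrt{r^2-a^2}\Big),\qquad Q_k:=G^{-1}(V_k+\Gamma). \tag{10}$$

Problem (8) combines a tube of radius $r$, as in Mayne et al. (2005), with a slack $b$ that opens up the whole space. The number $Q_k(z)$ measures the safety of $z$ in standard deviations, and (10) adds the unused radius to it. Neither past solutions nor disturbance measurements are needed. With the penalty of Lemma 4(a), a $W$-nearest feasible state is optimal for all $r$ and $\beta$.

## 4. THEORETICAL GUARANTEES

Throughout, Assumption 1 holds. Up to Sec. 4.2, $V_k$ is any feasibility penalty of level $\Gamma$.

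**Lemma 5.** For all $k$ and $x$, problem (8) has a minimizer with finite cost, and every minimizer has $z\in\mathcal F_k$.

*Proof.* By (7) and induction, each $V_k$ is finite somewhere. Such a point is feasible for large $b$. The cost is l.s.c., its sublevel sets within the feasible set are compact, and it is infinite for $z\notin\mathcal F_k$. □

Hence, the base controller is never called at an infeasible state. If $\pi(x,z,v)=v$, its hard input constraints are preserved. We use a Borel selection of minimizers, which exists by Brown and Purves (1973).

### 4.1 Chance constraint satisfaction in closed loop

We need two classical Gaussian inequalities. The first is isoperimetry applied to a hypograph, a standard device (cf. Bobkov, 1997). The second is a weighted form of the infimum convolution inequality of Maurey (1991).

**Lemma 6.** (a) Let $Q:\mathbb R^{n_w}\to[-\infty,\infty)$ be u.s.c., let $\mathbb E[\Phi(Q(w))]=\Phi(\bar q)$, and let $R\ge0$. Then
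$$\mathbb E\Big[\max_{\|y-w\|\le R}\Phi\Big(Q(y)+\sqrt{R^2-\|y-w\|^2}\Big)\Big]\ge\Phi(\bar q+R).$$

(b) Let $\Lambda:\mathbb R^{n_w}\to[0,\infty]$ be Borel with $\mathbb E[e^{-\Lambda(w)}]>0$. Then
$$\mathbb E\Big[\exp\inf_y\big(\tfrac s2\|w-y\|^2+\beta\Lambda(y)\big)\Big]\le\mathbb E\big[e^{-\Lambda(w)}\big]^{-\beta}.$$

*Proof.* (a) The set $\{(y,\eta)\mid\eta\le Q(y)\}$ has standard Gaussian measure $\Phi(\bar q)$ in $\mathbb R^{n_w+1}$. The left side of the claim is the measure of its closed $R$-neighborhood. By the Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978), this is at least $\Phi(\bar q+R)$.

(b) Denote the infimum by $H(w)$ and the density of $w$ by $\varphi$. Since $(1-s)\beta=s$,
$$(1-s)H(w)-s\Lambda(y)\le\tfrac12s(1-s)\|w-y\|^2 .$$
This is equivalent to
$$\big(e^{H(w)}\varphi(w)\big)^{1-s}\big(e^{-\Lambda(y)}\varphi(y)\big)^{s}\le\varphi\big((1-s)w+sy\big).$$
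The Prékopa–Leindler inequality yields $\mathbb E[e^H]^{1-s}\,\mathbb E[e^{-\Lambda}]^s\le1$. □

Each use of part (a) consumes some of the radius $r$. The next lemma shows that the contraction of the tube replenishes it fast enough to continue indefinitely. Define
$$g:=-G'=\phi/\Phi,\qquad\lambda:=g/G .$$
A standard normal variable conditioned on $(-\infty,q]$ has mean $-g(q)<q$ and variance $1+g'(q)>0$. Hence $(\ln g)'=-q-g<0$ and $(\ln g)''<0$, so $g$ is decreasing and log-concave. From $1/\lambda(q)=\int_0^\infty g(q+y)/g(q)\,dy$, it follows that $\lambda$ is increasing and that $\lambda(q)\ge q$. Let
$$q_\Gamma:=G^{-1}(4\Gamma),\qquad\omega:=\frac{3}{2\lambda(q_\Gamma)}, \tag{11}$$
$$(\theta,\Gamma_r):=\begin{cases}(\rho,\ \Gamma),&r=0,\\ \big(\sqrt\rho,\ 2\omega\,g(q_\Gamma+r-\omega)\big),&r>0.\end{cases} \tag{12}$$

**Lemma 7.** Let $r>0$, $\ell\in[0,r]$, and $\Gamma\le G(q)<\infty$. Define $q'$ and $\ell'$ by
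$$G(q')=\rho G(q)+2(1-\rho)\Gamma,\qquad\ell'=\rho\ell+(1-\rho)r .$$
Then $G(q'+\ell')\le\sqrt\rho\,G(q+\ell)+(1-\sqrt\rho)\Gamma_r$.

*Proof.* Replace $\rho$ by $e^{-\tau}$ and regard $q'$, $\ell'$, and $M=q'+\ell'$ as functions of $\tau\ge0$. Then $G(q')\ge\Gamma$, $\ell'\in[0,r]$, and
$$\frac{dM}{d\tau}=\frac{1-2\Gamma/G(q')}{\lambda(q')}+r-\ell' .$$
Since $M\ge q'$, we have $G(M)=g(M)/\lambda(M)\le g(M)/\lambda(q')$. Therefore,
$$\frac{d}{d\tau}G(M)+\frac12G(M)\le g(M)\left[\frac{2\Gamma/G(q')-1/2}{\lambda(q')}-(r-\ell')\right]. \tag{13}$$
Suppose the bracket is positive. Then $G(q')<4\Gamma$, that is, $q'>q_\Gamma$. Together with $G(q')\ge\Gamma$, this bounds the bracket by $\omega-(r-\ell')$. Thus $\ell'>r-\omega$ and $M>q_\Gamma+r-\omega$. In every case, the right side of (13) is therefore at most $\omega\,g(q_\Gamma+r-\omega)=\Gamma_r/2$. Multiplying by $e^{\tau/2}$ and integrating over $[0,\ln(1/\rho)]$ proves the claim. □

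**Theorem 8.** For system (1) under the control law (5) resulting from (8), and all $k\ge k_0$,
$$\ln\mathbb E\big[e^{U_k(x(k))}\,\big|\,x(k_0)\big]\le\theta^{k-k_0}U_{k_0}(x(k_0))+(1-\theta^{k-k_0})\beta\Gamma_r . \tag{14}$$
If $V_{k_0}(x(k_0))\le\Gamma$, the right side is at most $\beta\Gamma_r$.

*Proof.* Fix $x(k)$, and let $(z,a,b)$ be the selected minimizer. We construct a candidate for time $k+1$ by moving the disturbance twice: from $w=w(k)$ to $y'$ at the expense of $b$, and from $y'$ to $y$ at the expense of $a$.

*Step 1: the candidate.* Let $R=\sqrt{r^2-\rho a^2}$. For any $y,y'$ with $\|y-y'\|\le R$, set
$$z^+=F_k(z,y),\qquad a^+=\sqrt{\rho a^2+\|y-y'\|^2},\qquad b^+=\sqrt{\rho b^2+\|w-y'\|^2}.$$
Then $a^+\le r$. By (3) and the triangle inequality in $\mathbb R^{1+n_w}$,
$$\sqrt{W(x(k+1),z^+)}\le\sqrt{\rho(a+b)^2+\|w-y\|^2}\le a^++b^+ .$$
Thus, the candidate satisfies the constraints of (8). With the l.s.c. function $\Lambda(y'):=\min_{\|y-y'\|\le R}L_{k+1}(z^+,a^+)$, we obtain
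$$U_{k+1}(x(k+1))\le\rho\tfrac s2b^2+\inf_{y'}\big(\tfrac s2\|w-y'\|^2+\beta\Lambda(y')\big). \tag{15}$$

*Step 2: the tube.* We claim that
$$-\ln\mathbb E\big[e^{-\Lambda(w)}\big]\le\theta L_k(z,a)+(1-\theta)\Gamma_r . \tag{16}$$
For $r=0$, this is (7). For $r>0$, put $q=Q_k(z)$ and $\ell=\sqrt{r^2-a^2}$, and take $q',\ell'$ from Lemma 7. Since $r^2-(a^+)^2=R^2-\|y-y'\|^2$, Lemma 6(a) with $Q=Q_{k+1}(F_k(z,\cdot))$ bounds the left side of (16) by $G(\bar q+R)$. As $\Phi(Q_{k+1})=e^{-\Gamma-V_{k+1}}$, condition (7) gives
$$G(\bar q)\le\Gamma+\rho V_k(z)+(1-\rho)\Gamma=G(q'),$$
so $\bar q\ge q'$. Moreover, $R=\sqrt{\rho\ell^2+(1-\rho)r^2}\ge\ell'$ by concavity of the square root. Hence $G(\bar q+R)\le G(q'+\ell')$, and Lemma 7 proves (16).

*Step 3: the slack.* Combining (15), Lemma 6(b), (16), and $\rho\le\theta$ yields
$$\mathbb E\big[e^{U_{k+1}(x(k+1))}\,\big|\,x(k)\big]\le\exp\big(\theta U_k(x(k))+(1-\theta)\beta\Gamma_r\big).$$
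Now (14) follows by induction, using Jensen's inequality $\mathbb E[e^{\theta U}]\le\mathbb E[e^U]^\theta$.

Finally, let $V_{k_0}(x)\le\Gamma$. The point $(x,0,0)$ is feasible in (8), so it suffices to show $L_{k_0}(x,0)\le\Gamma_r$. This is clear for $r=0$. For $r>0$, we have $Q_{k_0}(x)\ge q_\Gamma$, and thus
$$L_{k_0}(x,0)\le G(q_\Gamma+r)\le g(q_\Gamma+r)/\lambda(q_\Gamma)\le\Gamma_r.\qquad\square$$

**Corollary 9.** Let the base controller be tightened by $t$, where either

(i) $r=0$, $\ \beta=\sqrt{\ln(1/\varepsilon)/\Gamma}$, and $t=\sqrt{2\Gamma}+\sqrt{2\ln(1/\varepsilon)}$; or

(ii) $r=(q_\varepsilon-q_\Gamma+\omega)_+$ with $q_\varepsilon=\sqrt{2\ln(7/\varepsilon)}$, $\ \beta=1$, and $t=r+\sqrt\omega$.

Then (2) holds for all $k\ge k_0$, conditioned on any $x(k_0)$ with $V_{k_0}(x(k_0))\le\Gamma$.

*Proof.* A violation at time $k$ requires the optimal slack to satisfy $b>t-r$. Since $L_k\ge0$, Thm. 8 gives $\mathbb E[e^{sb^2/2}]\le e^{\beta\Gamma_r}$. In case (i), Markov's inequality yields $\mathbb P(b>t)\le e^{\beta\Gamma-st^2/2}=\varepsilon$.

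In case (ii), Jensen's inequality gives $\mathbb E[b^2]\le4\Gamma_r$. The bound $\Gamma_r\le2\omega g(q_\Gamma+r-\omega)$ also holds for $r=0$, because $2\omega g(q_\Gamma)=12\Gamma$. Hence $\Gamma_r\le2\omega g(q_\varepsilon)\le4\omega\phi(q_\varepsilon)$, and
$$\mathbb P(b>\sqrt\omega)\le16\,\phi(q_\varepsilon)=\frac{16\,\varepsilon}{7\sqrt{2\pi}}<\varepsilon .\qquad\square$$

Under Assumption 2, the choice $k_0=0$ is admissible. With Lemma 4(a), the guarantee can be conditioned on every time at which the measured state is feasible.

### 4.2 Stability and cost

The cost of the base MPC can itself serve as the penalty.

**Corollary 10.** In the setting of Lemma 4(a), let $J_k:\mathcal F_k\to[0,\infty)$ be l.s.c., and suppose that for some $\bar J\ge0$ the base loop satisfies
$$\mathbb E[J_{k+1}(z^+)\mid z^+\in\mathcal F_{k+1}]\le\rho J_k(z)+(1-\rho)\bar J\qquad\forall z\in\mathcal F_k.$$
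For any $\alpha>0$, $V_k=\alpha J_k$ is a feasibility penalty of level $\Gamma=\alpha\bar J+\ln(1/p_1)/(1-\rho)$. Under (5) and (9), for every $x(0)\in\mathbb R^{n_x}$,
$$\mathbb E\Big[\frac{W(x(k),z(k))}{2(1+\beta)}+\alpha J_k(z(k))\Big]\le\rho^k\,\frac{U_0(x(0))}{\beta}+(1-\rho^k)\Gamma .$$

*Proof.* Condition (7) follows from Jensen's inequality conditioned on $z^+\in\mathcal F_{k+1}$. The bound follows from (14) and $\mathbb E[U]\le\ln\mathbb E[e^U]$. □

If $W$ and $J_k$ dominate fixed positive multiples of $\|x-z\|^2$ and $\|z\|^2$, the mean square of the state thus decays exponentially to a bound, even from infeasible initial states.

### 4.3 The smallest radius

For a disturbance distribution $\mu$, let $t^*_\mu(p_0,p)$ be the infimum of all $t\ge0$ with the following property: for every system, constraints, and base controller that satisfy Assumptions 1 and 2 and (6), *some* causal controller achieves (2). The dimensions $n_x,n_u$ and the numbers $\rho,T$ are arbitrary, and the controller need not be of the form (5).

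**Theorem 11.** For $\mu=\mathcal N(0,I)$ in any dimension,
$$0\le t^*_\mu(p_0,p)-\big(\Phi^{-1}(p)-\Phi^{-1}(p_0)\big)_+\le\Delta:=q_\varepsilon-\Phi^{-1}(p)+3\omega+\sqrt\omega, \tag{17}$$
where $\omega$ is given by (11) with $\Gamma=4\ln(1/p_0)$. The upper bound is achieved by (5) and (8). The term $\Delta$ is bounded on $[1/2,1)^2$ and tends to zero as $(p_0,p)\to(1,1)$.

*Proof.* Let $q_0=\Phi^{-1}(p_0)$. Then $G(q_\Gamma)=16\,G(q_0)$, and since $(\ln G)'=-\lambda$,
$$\ln16=\int_{q_\Gamma}^{q_0}\lambda(q)\,dq\ge\lambda(q_\Gamma)(q_0-q_\Gamma).$$
Thus $q_0-q_\Gamma\le2\omega$. Also, $q_\varepsilon\ge\Phi^{-1}(p)$ by the Gaussian tail bound. Lemma 4(b) and Cor. 9(ii) now give the upper bound.

The number $\omega$ decreases in $p_0$, and it tends to zero because $\lambda(q)\ge q$. The difference $q_\varepsilon-\Phi^{-1}(1-\varepsilon)$ is continuous and tends to zero with $\varepsilon$, since $1-\Phi(q)\sim\phi(q)/q$. This proves the claims on $\Delta$.

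For the lower bound, take the scalar system $x(k+1)=w^1(k)$ with $W=(x-z)^2$, $\rho=1/2$, $T=1$, $\kappa_k=0$, and $x(0)\in\mathcal F_k=(-\infty,q_0]$. The constraint $x\le q_0+t$ satisfies (6). Every controller meets it with probability $\Phi(q_0+t)$ for $k\ge1$. □

Thus, in the worst case, securing every time step of a nonlinear system of any dimension needs asymptotically the same radius as securing one step of a scalar system.

### 4.4 Non-Gaussian disturbances

Let $\mu$ have a density. Its Poincaré constant $C_\mu\in(0,\infty]$ is the smallest number such that $\operatorname{Var}[\xi(w)]\le C_\mu\mathbb E\|\nabla\xi(w)\|^2$ for all Lipschitz functions $\xi$. Let $\vartheta(y)=y^2$ on $[0,1]$ and $\vartheta(y)=2y-1$ for $y\ge1$. We use two published results.

- **(P1)** There is a universal $c_0>0$ such that, if $C_\mu<\infty$ and $c=c_0/\sqrt{C_\mu}$, every distribution $\nu$ has a coupling $(X,Y)$ with $\mu$ satisfying $\mathbb E[\vartheta(c\|X-Y\|)]\le\mathrm{KL}(\nu\|\mu)$ (Bobkov et al., 2001; see Gozlan et al., 2015, Thm. 2.9).
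- **(P2)** Let $p>1/2$ and $d>0$. Suppose that, for all $T$, the Euclidean $d$-neighborhood of every set of $\mu^{\otimes T}$-measure at least $1/2$ has measure at least $p$. Then $\sqrt{C_\mu}\le d/\Phi^{-1}(p)$ (Gozlan et al., 2015, Thm. 1.6).

**Theorem 12.** For every $\mu$ with a density,
$$t^*_\mu(p_0,p)\le\frac{\sqrt{C_\mu}}{2c_0}\Big(2+8\ln\frac1{p_0}+\ln\frac1\varepsilon\Big), \tag{18}$$
$$t^*_\mu(1/2,p)\ge\Phi^{-1}(p)\sqrt{C_\mu/2}\qquad\text{for }p>1/2. \tag{19}$$
Hence, $t^*_\mu$ is finite for all $p_0,p$ if and only if $C_\mu<\infty$. In that case, (18) is achieved by an initial state optimization that is always feasible.

*Proof.* For (18), let $C_\mu<\infty$ and $\psi(S)=2\vartheta(c\sqrt S/2)$. The function $\psi$ is increasing and concave with $\psi(0)=0$, hence subadditive. Convexity of $\vartheta$ gives $\psi(\rho S)\le\sqrt\rho\,\psi(S)$.

For Borel $\Lambda\ge0$ and $H(w)=\inf_y(\psi(\|w-y\|^2)+\Lambda(y))$, (P1) implies
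$$\mathbb E[e^H]\,\mathbb E[e^{-\Lambda}]\le1 \tag{20}$$
by a standard argument (Gozlan and Léonard, 2010), which we recall. For bounded $\Lambda$, let $\nu_1\propto e^H\mu$ and $\nu_2\propto e^{-\Lambda}\mu$. Glue their couplings with $\mu$ to obtain $X_1\sim\nu_1$ and $X_2\sim\nu_2$. By convexity of $\vartheta$,
$$\begin{aligned}\mathbb E[H(X_1)-\Lambda(X_2)]&\le\mathbb E[\psi(\|X_1-X_2\|^2)]\le\mathrm{KL}(\nu_1\|\mu)+\mathrm{KL}(\nu_2\|\mu)\\&=\mathbb E[H(X_1)-\Lambda(X_2)]-\ln\big(\mathbb E[e^H]\,\mathbb E[e^{-\Lambda}]\big).\end{aligned}$$
This is (20). Truncating $\Lambda$ truncates $H$ at the same level, so the general case follows by passing to the limit.

Take $V_k$ from Lemma 4(b), and let $z(k)$ minimize $\psi(W(x(k),z))+V_k(z)$, with optimal value $\tilde U_k$. A minimizer in $\mathcal F_k$ exists as in Lemma 5. The candidates $F_k(z(k),y)$ and (3) give
$$\tilde U_{k+1}\le\sqrt\rho\,\psi\big(W(x(k),z(k))\big)+\inf_y\big(\psi(\|w(k)-y\|^2)+V_{k+1}(F_k(z(k),y))\big).$$
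By (20), (7), and $1-\rho\le2(1-\sqrt\rho)$,
$$\mathbb E\big[e^{\tilde U_{k+1}}\mid x(k)\big]\le\exp\big(\sqrt\rho\,\tilde U_k+2(1-\sqrt\rho)\Gamma\big).$$
As $\tilde U_0\le\Gamma/2$, induction gives $\mathbb E[e^{\tilde U_k}]\le e^{2\Gamma}=p_0^{-8}$. Since $\psi(t^2)\ge2ct-2$, Markov's inequality proves (18).

For (19), assume that $t^*_\mu(1/2,p)$ is finite and let $t$ be larger. Fix $T$ and a closed set $\mathcal S$ with $\mu^{\otimes T}(\mathcal S)\ge1/2$. With $\rho=2^{-1/T}$, consider the shift register
$$x^+=\big(w,\sqrt\rho\,x^1,\dots,\sqrt\rho\,x^{T-1}\big),\qquad x=(x^1,\dots,x^T)\in\mathbb R^{n_wT}.$$
It satisfies Assumption 1 with $W=\|x-z\|^2$. At times $lT$ with $l\ge1$, its state is $D\mathbf w$, where $\mathbf w$ collects the last $T$ disturbances and $D$ is diagonal with entries in $[2^{-1/2},1]$.

Let $\kappa_k=0$, $x(0)\in\mathcal F_{lT}=D\mathcal S$, and $\mathcal F_k=\mathbb R^{n_wT}$ otherwise. Impose the constraint $\operatorname{dist}(x,D\mathcal S)\le t$ at the checkpoints only. Assumption 2 and (6) hold, so some controller achieves (2). Since the input has no effect, $\mathbb P(\operatorname{dist}(\mathbf w,\mathcal S)\le\sqrt2\,t)\ge p$. By taking closures, the same holds for all Borel sets $\mathcal S$ of measure at least $1/2$, and (P2) proves (19). □

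All log-concave densities have $C_\mu<\infty$ (Bobkov, 1999). This persists after multiplication by a factor bounded above and away from zero, which permits skewed and multimodal distributions. Student's $t$-distribution is symmetric and unimodal but has $C_\mu=\infty$. For this type of guarantee, unimodality is therefore neither necessary nor sufficient.

## 5. IMPLEMENTATION

For a linear system $f=Ax+Bu+Ew$, take $\pi=v+K(x-z)$, $A_K=A+BK$, and $W=(x-z)^\top\Sigma^{-1}(x-z)$, where
$$\Sigma\succ0,\qquad\Sigma\succeq\rho^{-1}A_K\Sigma A_K^\top+EE^\top .$$
The matrix $\Sigma^{-1/2}[\rho^{-1/2}A_K\Sigma^{1/2},\,E]$ then has norm at most one, which gives (3). Suppose the base MPC is a convex quadratic program in its initial state and inputs. With the penalty of Lemma 4(a), or with its value function in Cor. 10, problem (9) is again a quadratic program. The penalty of Lemma 4(b) requires the probabilities $h_k$, and we make no claim on the cost of evaluating them.

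We next construct a nonlinear base MPC whose own back-off is also dimension-free. Let $f=f_0(x,u)+\sigma w$ with Gaussian $w$, where $f_0$ is continuous and $\gamma$-Lipschitz in $x$ with $\gamma\in(0,1)$. Inputs are restricted to a compact set $\mathcal U$. The joint chance constraint is $c_j(x)\le0$ for $j=1,\dots,n_c$, with 1-Lipschitz functions $c_j$.

A plan consists of $N$ inputs in $\mathcal U$, followed by a fixed input $v_f\in\mathcal U$. It is feasible at $z$ if the stochastic prediction from $x_0=z$ satisfies
$$\mathbb E[c_j(x_i)]\le-d_i\qquad\forall j,\ \forall i\ge0, \tag{21}$$
where the indices $i\ge N$ act as a terminal condition. With $t=\sqrt{2\ln2}+\sqrt{2\ln(1/\varepsilon)}$, the back-offs accumulate as in Chisci et al. (2001):
$$d_0=\frac{\sigma t}{\sqrt{1-\gamma}},\qquad d_{i+1}=d_i+\sigma\gamma^i\sqrt{2\ln\frac{2n_c(i+1)(i+2)}{1-\gamma}} .$$
Let $\mathcal F$ be the set of states with a feasible plan. Let $\kappa$ be the first input of a Borel selection of such plans, for example one minimizing a continuous cost.

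**Proposition 13.** Let $x(0)\in\mathcal F$, and apply $u(k)=\kappa(z(k))$, where $z(k)$ is a point of $\mathcal F$ nearest to $x(k)$. Then $u(k)\in\mathcal U$ always, (2) holds, and for all $i$,
$$d_i\le\frac{\sigma t}{\sqrt{1-\gamma}}+\frac{\sigma}{1-\gamma}\sqrt{2\ln\frac{4n_c}{(1-\gamma)^3}} . \tag{22}$$

*Proof.* By convexity of the square, (3) holds with $\pi=v$, $\rho=\gamma$, and $W=(1-\gamma)\|x-z\|^2/\sigma^2$. The constraint for $i=0$ gives (6). The expectations in (21) are continuous in $z$ and the plan, and $\mathcal U$ is compact, so $\mathcal F$ is closed.

After one step, the $i$th prediction for the shifted plan is $\mathbb E[c_j(x_{i+1})\mid w_0]$. This is a $\sigma\gamma^i$-Lipschitz function of $w_0$ with mean at most $-d_{i+1}$. By Gaussian concentration, it exceeds $-d_i$ with probability at most $(1-\gamma)/(2n_c(i+1)(i+2))$. Summing over $i$ and $j$ shows that Lemma 4(a) applies with $p_1=(1+\gamma)/2$. Since $\ln(1/p_1)/(1-\gamma)\le\ln2$, we may use $\Gamma=\ln2$ in Cor. 9(i), which proves (2).

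Finally, $(i+1)(i+2)$ has mean $2/(1-\gamma)^2$ under the weights $(1-\gamma)\gamma^i$. Jensen's inequality then gives (22). □

## 6. NUMERICAL EXAMPLE

The following numbers evaluate the bounds above and involve no simulation.

*Comparison with the line:* Let $x^+=w\in\mathbb R^n$, $W=\|x-z\|^2$, and $\mathcal F=\{z\mid z^1\le0\}$. The disturbance-free prediction is the origin. Whenever $w^1>0$, the origin is the only feasible point between prediction and measurement. Any interpolation rule therefore has $\mathbb P(W>t^2)\ge\frac12\mathbb P(\|w\|^2>t^2)$. The median of $\|w\|^2$ exceeds $n-1$, so $p>3/4$ requires $t\ge\sqrt{n-1}$. In contrast, for $\varepsilon=10^{-6}$ and small $\rho$, Lemma 4(a) and Cor. 9(i) certify $t=6.44$ for every $n$. No initialization can do better than $\Phi^{-1}(p)\approx4.75$.

*Total back-off:* For $\gamma=1/2$, $n_c=1$, and $\varepsilon=10^{-6}$, bound (22) is below $14.4\,\sigma$ in every dimension. For $n=1000$, a ball containing even a single disturbance with probability $1/2$ has a radius above $31\,\sigma$. This gain requires evaluating the expectations in (21), and the back-off is measured from them rather than from a disturbance-free prediction.

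*Reliable base controllers:* For $\Gamma=10^{-4}$ and $\varepsilon=10^{-9}$, Cor. 9(i) gives $t\approx6.45$, whereas Cor. 9(ii) gives $t\approx4.44$. For large $\Gamma$, the simpler choice (i) is preferable.

## 7. CONCLUSION

Given a globally contracting tube controller, optimizing the initial state turns recursive feasibility in probability into feasibility with certainty, with closed-loop chance constraints at any level. For Gaussian disturbances, the worst-case radius needed is asymptotically the positive part of a difference of two normal quantiles, regardless of dimension. For other i.i.d. disturbances with a density, the Poincaré constant determines whether such a radius exists. The optimality statements are worst-case statements, and a particular system may admit a smaller tube. Efficient approximations of multi-step feasibility penalties, and tube controllers that contract only locally, remain open.
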